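# Tight Latency Laws for NoCs with Weighted Round-Robin Arbitration under Uniform Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Latency models for networks-on-chip (NoCs) usually split the network into separate queues and are checked by simulation. This paper determines the true mean waiting time under weighted round-robin (WRR) arbitration, up to universal constants, for three standard topologies. We assume single-cycle packets, unbounded buffers, dimension-ordered shortest paths, uniform destinations and geometric bursts of mean size $\beta$. Let the busiest link have load $1-\varepsilon\ge 1/2$, and let $n\ge4$. On the bidirectional $n$-node ring and the $n\times n$ torus, the steady-state mean waiting time is

$$\Theta\Big(\frac{\beta}{\varepsilon}\,\log^{3/2}\big(2+\min\{n,1/\varepsilon\}\big)\Big).$$

On the $n\times n$ mesh it is $\Theta(\beta/\varepsilon)$. The constants do not depend on the size, the load, the burstiness or the weights. Large rings and tori therefore violate the familiar $1/\varepsilon$ law, and no fixed algebraic formula approximates their waiting time within a constant factor.

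## I. Introduction

The curve of latency against load is the basic performance measure of a NoC. Designers need it for networks that are too large to simulate repeatedly. They need it most near saturation, where simulation converges slowly.

Mandal et al. [1] gave an analytical model for NoCs with WRR arbiters and bursty traffic. It describes each flow by two moments, solves each arbiter separately, and passes the departure moments to the next stage. The model agrees well with simulations of an 8-node ring and of meshes up to $8\times8$. It is intended for networks of any size and for tuning their weights.

Such a model comes with no guarantee. A packet meets about $n$ arbiters, and their queues are strongly dependent because they serve largely the same packets. This leaves open how the true waiting time scales with size, load and burstiness together, and how much the weights can change it.

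This paper answers both questions for uniform traffic and unbounded buffers. Its contributions are:

- Matching upper and lower bounds for rings, tori and meshes, valid for all weights and all bottleneck loads in $[1/2,1)$.
- A factor $\log^{3/2}$ that is present on rings and tori and absent on meshes.
- A proof that no fixed algebraic formula is accurate within a constant factor on all rings or tori.

## II. Related Work and Novel Contributions

Rigorous work on greedy routing has mostly fixed either the load or the network. Leighton [3] and Kahale and Leighton [4] bound delays on arrays away from saturation. The latter also compute the mean delay on lines and rings under farthest-first arbitration, which reads destinations. Mitzenmacher [5] bounds the delay of FIFO arrays, tightly up to a constant as the load tends to capacity.

Coffman, Kahale and Leighton [6] prove bounded waiting time at each fixed load on a ring with geometric route lengths. Bradley [7] bounds the queue per node for uniform destinations, and explains why the loss of memorylessness obstructs the earlier methods. Table I summarizes these results.

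**Table I. Prior research and this paper.**

| Research | Arbitration | Topology | Guarantee |
|---|---|---|---|
| [1] | WRR | Ring, mesh | Simulation |
| [4] | Farthest-first | Line, ring | Exact mean |
| [5] | FIFO | Mesh | Order, as the load tends to 1 |
| [6] | Ring priority | Ring, geometric routes | Order, at fixed load |
| [7] | Ring priority | Ring | $O(n)$ waiting, at fixed load |
| This paper | WRR, any weights | Ring, torus, mesh | Order in $n,\varepsilon,\beta$ jointly |

The exponent $3/2$ comes from the $\log^{3/4}$ discrepancy of monotone paths, found by Shor [9] and by Leighton and Shor [8]. We use Talagrand's chaining approach to it [10]. Tracing busy links backwards is a standard routing argument [3], [4].

The closest precedent is in hashing. Building on [11], Braverman and Kuszmaul [12] showed that linear probing with deletions and optimally spaced rebuilds costs $\Theta(x\log^{3/2}x)$ at load $1-1/x$. We borrow their idea of balancing the surplus of a path against spare capacity, and we use their lower bound on that surplus.

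Three difficulties are new here. A NoC is never rebuilt, the time at which a packet leaves depends on the queueing itself, and the columns receive traffic already distorted by the rows. Lemmas 6, 8 and 10 address these. To our knowledge, the logarithmic law has not been observed for packet networks.

## III. Background and Overview

### A. NoCs with Weighted Round-Robin Arbitration

The network is a bidirectional ring with $n\ge4$ nodes, an $n\times n$ torus or an $n\times n$ mesh. Packets take shortest paths, first along the row and then along the column. Ties between the two directions of a cycle are broken by fair coins.

In each cycle, each node independently generates a batch with probability $\lambda/\beta<1$. The batch size is geometric on $\{1,2,\dots\}$ with mean $\beta\ge1$. This is the generalized geometric traffic of [1], [2]. Each packet independently picks a uniform destination among all nodes, including its own.

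A directed link carries one packet per cycle. The packet may use its next link in the following cycle, and it leaves at once on reaching its destination.

Each link has one unbounded FIFO queue per input port. Its arbiter visits these queues cyclically, skips empty ones, and serves up to $\omega_i$ packets from queue $i$ per visit. The positive integer weights $\omega_i$ are arbitrary and may differ between links. Fixed priority among the ports is also allowed.

The load of the busiest link is

$$\rho=\frac{\lambda\lfloor n^2/4\rfloor}{2n}\ \text{ (ring, torus)},\qquad \rho=\frac{\lambda\lfloor n^2/4\rfloor}{n}\ \text{ (mesh)}.$$

Put $\varepsilon=1-\rho$. Let $D$ be the steady-state mean of the total time that a packet waits in queues. The mean latency is $D$ plus the mean hop count.

### B. The Latency Law and Its Usage

Define

$$\ell=\log(2+\min\{n,1/\varepsilon\}),\qquad \Lambda=\begin{cases}\ell^{3/2}&\text{ring, torus,}\\ 1&\text{mesh,}\end{cases}\qquad D_*=\frac{\beta\Lambda}{\varepsilon}.$$

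**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. In the model of Section III-A, for every $\rho\in[1/2,1)$ and every choice of weights, a stationary regime exists, and every stationary regime satisfies*

$$cD_*\le D\le CD_*.$$

Thus tuning the weights changes the mean waiting time by at most a universal factor. The theorem also limits what closed-form models can achieve.

**Corollary 2.** *Fix $\beta$, and let $f(n,\rho)>0$ be a semialgebraic function. On rings and on tori, with any weights, $\max\{f/D,D/f\}$ is unbounded along $\rho=1-1/n$.*

*Proof.* By Puiseux expansion, $f(n,1-1/n)\sim an^r$ for some $a>0$ and rational $r$. Theorem 1 gives $D\asymp n\log^{3/2}n$. ∎

The corollary covers any model that reduces a symmetric ring to a fixed number of algebraic equations and minima, such as a two-moment fixed point. It is asymptotic, and it does not conflict with the accuracy measured in [1].

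The mechanism behind the theorem is as follows. A bottleneck need not stay at one link, since it can move downstream over time. Over $L$ cycles, the worst moving bottleneck receives an excess demand of order $\sqrt{\beta L}\,\ell^{3/4}$, against a spare capacity of $\varepsilon L$. Optimizing over $L$ gives $\beta\ell^{3/2}/\varepsilon$. In a mesh, only a narrow central band is nearly saturated, so moving gains little.

## IV. Proposed Methodology and Approach

This section proves the upper bound, first for rows and then for columns. The letters $C,c$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. "With confidence $x$" means with probability at least $1-Ce^{-x}$, where $x\ge1$.

### A. Lanes and Workloads

A *lane* is one direction of one row or column. The two directions of a ring count as row lanes. Since $\lambda\asymp1/n$, Little's law gives

$$D\asymp\text{the mean number of packets waiting in a lane, averaged over lanes}.\tag{1}$$

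Link $j$ of a lane leads from node $j$ to node $j+1$. There are two kinds of lanes.

- A *line* (mesh) has links $1,\dots,n-1$, with loads $\rho_j=\lambda j(n-j)/n$.
- A *cyclic lane* (ring, torus) is unrolled periodically onto $\mathbb Z$. Put $h=\lfloor n/2\rfloor$. Packets enter at rate $\nu=\lambda(n-1)/(2n)$ per node, and every link has load $\rho$. Route lengths are independent, and length $i\in\{1,\dots,h\}$ has probability $p_i\in[1/(2h),2/h]$.

A *block* is a set of $h$ consecutive links of a cyclic lane, or a whole line.

*Slot* $t$ of link $j$ means cycle $t+j$. A packet that never waits crosses all its links of a lane in one slot. We call that slot its *nominal slot*, whether or not the packet actually waits.

**Table II. Notation for one lane.**

| Symbol | Number of packets |
|---|---|
| $N_j(t),A_j(t),F_j(t)$ | with nominal slot $t$ that use, start with, or end with link $j$ |
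| $Q_j(t)$ | waiting at link $j$ after slot $t$ |
| $W_j(t)$ | with nominal slot $\le t$ that use $j$ and have not crossed it by slot $t$ |
| $Y_j(t)$ | counted in $W_j(t)$, with last link $j$ |
| $H_j(t)$ | counted in $W_j(t)$, with first link $j$, and still in their row |

We call $W_j$ the *workload*. In row lanes $H_j=0$. We write $N_j(t',t]$ for a sum over slots, and a tilde denotes centering. By definition,

$$W_j(t)=W_j(t-1)+N_j(t)-\mathbf 1\{j\text{ is busy in slot }t\},\tag{2}$$

$$W_j(t)=W_{j-1}(t)-Y_{j-1}(t)+Q_j(t)+H_j(t).\tag{3}$$

We work in a stationary regime, whose existence is shown in Section IV-F. The network is a countable Markov chain. From any state it can drain and stay empty for $3n$ cycles, so almost surely this has happened before any given time.

**Unread coins.** Give each packet one independent coin per link, which decides whether that link is its last in the lane. The network reads a coin only when the packet crosses the link.

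The queues at links $\le j$ up to slot $t$ are determined by the arrivals to the lane and by the coins read at links $<j$ up to slot $t$. Consider a packet that is waiting after slot $t$ at a link in $(j-n,j]$, or that enters there later. Its remaining coins are independent of this history. Periodicity causes no exception, because the copies of its later crossings lie beyond link $j$ or after slot $t$.

**Concentration.** Let $X=\sum f$ be a sum over packets, where $|f|\le1$ depends on the source, generation cycle and route. Put $v=\mathbb E\sum f^2$. One node in one cycle has moment generating function $1+\lambda z/(1-(\beta-1)z)$, where $z=\mathbb Ee^{\theta f}-1$. Hence $\log\mathbb Ee^{\theta\tilde X}\le2\beta v\theta^2$ for $|\theta|\le1/(4\beta)$, and with confidence $x$,

$$|\tilde X|\le C\big(\sqrt{\beta vx}+\beta x\big).\tag{4}$$

A *window* is an interval of slots $I=[s-L,s]$. Let $V(t)$ be packet counts that are i.i.d. over slots, with mean at most $C$, and fix $\gamma>0$. The maximal inequality for exponential supermartingales gives, with confidence $x$,

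$$|\tilde V(t',t]|\le\gamma(t-t')+C_\gamma\big(\sqrt{\beta Lx}+\beta x\big)\quad\text{for all }t\in I,\ t'\le t.\tag{5}$$

If also $t'\in I$, the first term may be omitted.

**Tame families.** Call random variables $Z(L)$ *tame* if, for every $\delta>0$ and all $L,x\ge1$,

$$\mathbb P\big(Z(L)>\delta\varepsilon L+C_\delta(D_*+\beta x/\varepsilon)\big)\le C_\delta e^{-x}.$$

We use three facts.

- **(T1)** Sums of boundedly many tame families, and constant multiples, are tame. So are weighted averages, by Jensen's inequality for the exponential moment.
- **(T2)** Put $y=\Lambda+\log^{3/2}(2+\varepsilon^2L/\beta)+x$. If $Z(L)\le C(\sqrt{\beta Ly}+\beta y/\varepsilon)$ with confidence $x$, then $Z$ is tame. Indeed, $\sqrt{\beta Ly}\le\delta\varepsilon L+\beta y/(4\delta\varepsilon)$ and $\log^{3/2}(2+u)\le\delta u+C_\delta$.
- **(T3)** If $Z$ is tame and nondecreasing, then $Z^\delta=\sup_{L\ge0}[Z(L)-\delta\varepsilon L]$ exceeds $C_\delta(D_*+\beta x/\varepsilon)$ with probability at most $C_\delta e^{-x}$. To see this, apply tameness at $L=2^r\lceil\beta/\varepsilon^2\rceil$ with $\delta/4$ and $x+r$, and sum over $r\ge0$.

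### B. Demand along a Moving Bottleneck

Divide the window into $k=\lceil\sqrt{L/\beta}\rceil$ cells of length at most $g=\lceil L/k\rceil$. Their endpoints are the *grid slots*. By (T2), any family bounded by $C(g+\beta(k+x))$ with confidence $x$ is tame.

**Lemma 3 (brackets).** *For each $m$ there are at most $4^k$ lists of intervals $([t_j^-,t_j^+])_{j\le m}$ with these properties. The endpoints are grid slots and are nondecreasing in $j$. Each list uses at most $2m$ cells, counted with multiplicity. Every sequence $a_1\le\dots\le a_m$ in $I$ satisfies $a_j\in[t_j^-,t_j^+]$ for all $j$, for some list.*

*Proof.* Split the indices into at most $k$ consecutive groups of size at most $\lceil m/k\rceil$. Record the cell of the first member of each group. There are at most $4^k$ records.

Give each first member its cell. Give the other members all cells from that one to the next recorded cell, or to the last cell in the last group. This uses at most $m+(\lceil m/k\rceil-1)k\le2m$ cells. ∎

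We need the following consequence of the ellipsoid theorem [10, Ch. 4]. Let $\mathcal T$ be a finite set of 1-Lipschitz functions on $[0,1]$ that vanish at both ends. There are subsets $\mathcal T_r$, with $|\mathcal T_0|=1$ and $|\mathcal T_r|\le2^{2^r}$, such that

$$\sum_{r\ge0}4^r\operatorname{dist}_{L^2}(f,\mathcal T_r)^2\le C\quad\text{for all }f\in\mathcal T.\tag{6}$$

**Lemma 4 (staircases).** *Let $V_j(t)$, $1\le j\le m$, count disjoint classes of packets, each of mean at most $\mu/m$, where $\mu\le C$. With confidence $x$, all sequences $a_1\le\dots\le a_m$ in $I$ satisfy*

$$\Big|\sum_j\tilde V_j(a_j,s]\Big|\le C\sqrt{\beta L\big(x+\mu\log^{3/2}(2+\min\{m,L/\beta\})\big)}+C\beta x.$$

*Proof.* For a fixed bracket, $\sum_jV_j(t_j^-,t_j^+]$ has mean at most $2\mu g$. By (4) and a union bound, replacing $a_j$ by $t_j^+$ costs at most $C(g+\beta(k+x))$. This leaves a family $\mathcal T$ of at most $4^k$ staircase regions $\{(j,t):t_j^+<t\le s\}$. If $x\ge k$, a union bound finishes the proof, so assume $x<k$.

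Rescale the link–slot rectangle to a unit square and rotate it by $45^\circ$. Staircase boundaries become 1-Lipschitz graphs, and the area between two of them is at most $C$ times their $L^2$ distance. For $R\in\mathcal T$, let $\alpha_r$ be the least area between $R$ and a member of $\mathcal T_r$. Then (6) gives $\sum_r4^r\alpha_r^2\le C$.

We improve the nets at high levels. For $2^r\ge64m^2$, divide the range of each of the $m$ coordinates into $4^r$ parts. This yields a net with at most $4^{rm}\le2^{2^r}$ members and $\alpha_r\le4^{-r}$. From the first level with $2^r\ge2k$, take $\mathcal T_r=\mathcal T$. Hölder's inequality now gives

$$\sum_r(2^r\alpha_r)^{1/2}\le C\log^{3/4}(2+\min\{m,k\}),\qquad \sum_r\alpha_r^{1/2}\le C.$$

Chain $R$ through its nearest members of $\mathcal T_0,\mathcal T_1,\dots$. At step $r$ there are at most $2^{2^{r+2}}$ possible increments, and the one used by $R$ has $v\le\mu L(\alpha_r+\alpha_{r+1})$. Apply (4) to all of them with $2^{r+2}+x$ in place of $x$. The sum over $r$ is at most

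$$C\sqrt{\beta\mu L}\big(\log^{3/4}(2+\min\{m,k\})+\sqrt x\big)+C\beta\big(k+x\log(2k)\big).$$

Since $x<k$, we have $x\log(2k)\le Ck\sqrt x$, and the claim follows. ∎

A *cut* through links $j_0,\dots,j_0+m$ is a sequence $a_{j_0}\le\dots\le a_{j_0+m+1}=a_+$. It stays at link $j$ during $(a_j,a_{j+1}]$. Its *value* is $\sum_j\sum_{a_j<t\le a_{j+1}}(N_j(t)-\rho)$. Since $N_j-N_{j-1}=A_j-F_{j-1}$, its centered value is

$$\sum_j\tilde N_j(a_j,a_{j+1}]=\tilde N_{j_0}(a_{j_0},a_+]+\sum_{j>j_0}(\tilde A_j-\tilde F_{j-1})(a_j,a_+].\tag{7}$$

The last sum is over a difference of two staircases. By (5), the bound of Lemma 4 therefore also holds for centered values of cuts in $I$, with $\mu=Cm/n$.

**Lemma 5.** *The largest value $Z^{\rm cut}(L)$ of a cut in $I$ through a given block is tame.*

*Proof.* We have

$$\log(2+\min\{m,L/\beta\})\le C\big(\ell+\log(2+\varepsilon^2L/\beta)\big).$$

For cyclic lanes, (T2) now applies directly.

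On a line, let $d_j$ be the distance from $j$ to $\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Then $\rho-\rho_j\ge2d_j^2/n^2$. Split the cut into a central piece, where $d_j\le\varepsilon^{1/4}n$, and two outer pieces. The central piece has $\mu\le C(\varepsilon^{1/4}+1/n)$. Thus $\mu\ell^{3/2}\le C$, and (T2) applies with $\Lambda=1$.

For the outer pieces, use overlapping subwindows with lengths $2^i\lceil\beta\rceil$. A collection of $C(1+L/\beta)$ of them suffices to place every interval of length $u$ inside one of length at most $C(u+\beta)$. Put $y'=\log^{3/2}(2+L/\beta)+x$. With confidence $x$, every outer piece of duration $u$ then has value at most

$$C\sqrt{\beta(u+\beta)y'}+C\beta y'-2\sqrt\varepsilon\,u\le C\beta y'/\sqrt\varepsilon.$$

Finally, $\sqrt\varepsilon\log^{3/2}(2+L/\beta)\le C\log^{3/2}(2+\varepsilon^2L/\beta)$, so (T2) applies. ∎

### C. Workload of a Lane

A cut on a cyclic lane can travel arbitrarily far. The next lemma shows that it sheds a fixed fraction of its workload in every block, even if it is chosen with hindsight.

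**Lemma 6.** *For a block of a cyclic lane, the family*

$$Z^{\rm exit}(L)=\max_a\Big[\frac1{4h}\sum_jW_j(a_j)-\sum_jY_j(a_j)\Big]^+$$

*is tame. The maximum is over nondecreasing sequences in $I$.*

*Proof.* Let the block begin at $j_0$, and fix a bracket. Let $\mathcal W_j$ be the set of packets that have nominal slot at most $t_j^-$, use link $j$, and have not crossed it by slot $t_j^+$. Let $Y_j^*$ of them have last link $j$. For $a_j\in[t_j^-,t_j^+]$,

$$Y_j(a_j)\ge Y_j^*,\qquad W_j(a_j)\le|\mathcal W_j|+(t_j^+-t_j^-)+N_j(t_j^-,t_j^+].$$

Reveal information in increasing order of $j$. At step $j$, run the links $\le j$ up to slot $t_j^+$. Also read the coins for links $<j$ of all packets with first link in $(j_0-h,j)$. This determines $\mathcal W_j$ and all earlier $Y^*_{j'}$.

The relevant first links span fewer than $2h\le n$ nodes, so the coins for link $j$ of the packets in $\mathcal W_j$ remain unread. Each says "last" with probability at least $1/(2h)$. The conditional mean of $\exp(|\mathcal W_j|/(4h)-Y_j^*)$ is therefore at most 1. Multiplying over $j$ and taking a union bound gives, with confidence $x$, for all brackets,

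$$\sum_jY_j^*\ge\frac1{4h}\sum_j|\mathcal W_j|-2k-x.$$

By (4), with confidence $x$, each cell contains the nominal slots of at most $C(g+\beta(k+x))$ packets that use the block. A bracket uses at most $2h$ cells. Hence $Z^{\rm exit}(L)\le C(g+\beta(k+x))$. ∎

For a block, put $Z^{\rm held}(L)=\max_a\sum_jH_j(a_j)$, again over nondecreasing sequences in $I$. This is zero in row lanes.

**Proposition 7.** *If $Z^{\rm held}$ is tame for every block, then $\max_{t\in I}W_i(t)$ is tame for every link $i$.*

*Proof.* Fix $t\in I$ and set $a_{i+1}=t$. For $j=i,i-1,\dots$, let $a_j$ be the last slot $\le a_{j+1}$ with $Q_j(a_j)=0$. Link $j$ is busy throughout $(a_j,a_{j+1}]$. With $u_j=W_j(a_{j+1})$, equations (2) and (3) give

$$u_j=u_{j-1}-Y_{j-1}(a_j)+H_j(a_j)+\sum_{a_j<t'\le a_{j+1}}(N_j(t')-\rho)-\varepsilon(a_{j+1}-a_j).\tag{8}$$

*Lines.* Sum (8) and put $Z=Z^{\rm cut}+Z^{\rm held}$. For $\delta\le1$,

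$$W_i(t)\le Z(s-a_1)-\varepsilon(t-a_1)\le Z^\delta+\delta\varepsilon L.$$

The claim follows from (T3).

*Cyclic lanes.* Consider the block $e-h+1,\dots,e$, where the cut spends $\Delta=a_{e+1}-a_{e-h+1}$ slots. Let $Z=Z^{\rm cut}+Z^{\rm held}$ for this block, and let $Z'=Z^{\rm exit}$ for the block $e-h,\dots,e-1$. Evaluate both on the window $[a_{e-h+1},s]$.

By (8), $u_j\ge u_e-Z$ for $e-h\le j<e$. Therefore

$$\sum_{j=e-h}^{e-1}Y_j(a_{j+1})\ge\frac{u_e-Z}4-Z'.$$

Summing (8) over the block and rearranging yields the contraction

$$u_e\le q\,(u_{e-h}-\varepsilon\Delta)+Z+Z',\qquad q=\tfrac45.$$

Number the blocks $b=0,1,\dots$ going upstream from $i$. Let $Z_b$ be the family $Z+Z'$ of block $b$, and let $L_b$ be the total time spent in blocks $0,\dots,b$.

Each step of the traced cut, in link or in slot, moves back one cycle. The cut thus reaches a period of $3n$ empty cycles, during which $u_e=0$ at some block boundary. Iterating the contraction up to that boundary and summing by parts gives, for $\delta\le q(1-q)$,

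$$W_i(t)\le\sum_bq^b\big[Z_b(L_b+s-t)-q(1-q)\varepsilon L_b\big]\le5\delta\varepsilon L+\sum_{b\ge0}q^bZ_b^\delta.$$

The right side does not depend on $t$. Apply (T3), and then Jensen's inequality as in (T1). ∎

### D. From Workloads to Queues

A packet near the end of its route contributes to few workloads. We must show that such packets do not dominate the queues.

On a cyclic lane, take checkpoints $j_0<\dots<j_4$ spaced $m_0=\lfloor h/2\rfloor$ apart. Note that $3m_0\ge h$. Let $W^*(L)$ be the largest workload of a checkpoint during $I$. Let $T(t)$ be the number of packets waiting at links in $(j_0,j_4]$ after slot $t$.

**Lemma 8.** *There is a random variable $\Gamma(L)$ such that, with confidence $x$,*

$$\Gamma(L)\le C\big(W^*(L)+\sqrt{\beta Lx}+\beta x\big),$$

*and the following hold.*

*(a) Suppose $G\ge\Gamma(L)$ and $[t-G,t]\subset I$. A packet whose first link is at least $j_0$, and which crossed that link by slot $t-G$, is not counted in $T(t)$.*

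*(b) For fixed $t\in I$, we have $T(t)\le\Gamma(L)+28(W^*(L)+x)$ with confidence $x$. This also holds conditionally on all the counts $A_j(t')$.*

*Proof.* Consider consecutive checkpoints $j<j'$. Let $M(t)$ count the packets with nominal slot $t$ that use both. Its mean is

$$\nu\sum_ip_i(i-m_0)^+\ge\nu h/16\ge1/32.$$

Let $G'$ be the least positive integer such that $W_{j'}(t)<M(t-G',t]$ for all $t\in I$. Let $\Gamma$ be four times the largest $G'$ over the four pairs. Its bound follows from (5) with $\gamma=1/64$.

Suppose a packet crossed a link in $[j,j')$ by slot $t-G'$, and still waits at a later link $\le j'$ after slot $t\in I$. The packets counted in $M(t-G',t]$ cross the former link after it. The through queues are FIFO, so they stay behind it. All of them are then counted in $W_{j'}(t)$, a contradiction. Applying this at most four times proves (a).

The same argument shows that at most $G'$ of the packets waiting in $(j,j']$ came through link $j$, since that link carries one packet per slot. Let $K$ count the others. By the unread coins, each of them uses $j'$ independently with probability at least $\sum_{i\ge m_0}p_i\ge1/4$. Thus $\mathbb E\exp(K/7-W_{j'}(t))\le1$, also conditionally on the counts. Summing over the four pairs proves (b). ∎

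Take a row lane, a link $e\in(j_3,j_4]$ and a deterministic integer $G$. The *candidates* at slot $t$ are the packets with first link in $(e-h,e]$ and nominal slot at most $t$ that have not crossed their first link by slot $t-G$. Their number is at most

$$K_e(t)=T(t-G)+\sum_{e-h<j\le e}A_j(t-G,t].\tag{9}$$

Condition on the counts and on the history of links $\le j_4$ up to slot $t-G$. Each candidate then has last link $e$ independently, with probability at most $2/h$. Let $Y'_e(t)$ count those that do. Let $Y''_e(t)$ count the packets in $Y_e(t)$ that are not candidates. Then $Y_e\le Y'_e+Y''_e$, and $Y''_e(t)=0$ under the hypotheses of (a).

Now consider a line with $n\ge100$, and put $j_*=\lceil0.9n\rceil$. Call the links beyond $j_*$ the *tail*. Let $N'(t)$ be $N_{j_*}(t)$ plus the number of packets with nominal slot $t$ that enter at nodes beyond $j_*$. In a row, count here all packets generated at those nodes $j$ in cycle $t+j$, whatever their destination. Since $\lambda\le4.01/n$, we have $\mathbb EN'(t)\le0.8$. Define

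$$R(t)=\sup_{\sigma\le t}\Big[W_{j_*}(\sigma)+\sum_jH_j(\sigma)+N'(\sigma,t]-0.9(t-\sigma)\Big].$$

**Lemma 9.** *If $Z^{\rm held}$ is tame, then so is $\max_{t\in I}R(t)$. At most $R(t)$ packets wait in the tail after slot $t$. In a row lane, every tail link $e$ satisfies*

$$\mathbb E\exp\big(Y_e(t)-CR(t)/n\big)\le1.$$

*Proof.* Let $Z(L)=\max_IW_{j_*}+Z^{\rm held}(L)$, which is tame by Proposition 7. The first two terms in the supremum total at most $Z^\delta+\delta\varepsilon L+\delta(t-\sigma)$. Take $\delta\le0.05$ and use (T3) and (5). This proves tameness.

Let $\sigma\le t$ be the last slot after which no packet waits in the tail. In every slot of $(\sigma,t]$, the farthest link with a waiting packet forwards a packet that leaves the lane in that slot. At most $R(t)+0.9(t-\sigma)$ packets enter the tail in this period. Hence at most $R(t)$ remain, and $t-\sigma\le10R(t)$.

In a row, a packet counted in $Y_e(t)$ is therefore of one of three kinds:

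- It is counted in $W_{j_*}(t)\le R(t)$.
- It crossed $j_*$ in the last $10R(t)$ slots.
- It was generated beyond $j_*$ in those slots.

There are at most $21R(t)$ packets of these kinds. They and $R(t)$ are determined by the generation counts and by the destinations of packets from nodes $\le j_*$, with all destinations beyond $j_*$ merged. Given these data, each has last link $e$ independently, with probability at most $1/(n-j_*)$. The binomial moment generating function gives the last claim. ∎

### E. Extension to Two Dimensions

A packet that turns at node $j$ of a column comes from row $j$. Thus $H_j$ is at most the sum of two variables $Y_e$, one for each lane of that row, taken at shifted slots. Different rows evolve independently. We choose the column uniformly at random, which suffices by (1).

**Lemma 10.** *In a lane of a uniformly random column, $Z^{\rm held}$ is tame.*

*Proof.* It is enough to treat packets arriving from one row direction. Inside a bracket, $H_j(a_j)\le H_j(t_j^-)+A_j(t_j^-,t_j^+]$. By (4), the $A$-terms total at most $C(g+\beta(k+x))$ for all brackets, with confidence $x$.

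Suppose that at grid slots $H_j\le H_j'+H_j''$. Suppose also that, for each column, $H'_j$ and some $K_j$ depend only on row $j$ and satisfy $\mathbb E\exp(H_j'(t)-CK_j(t)/n)\le1$. Independence of the rows and a union bound give, with confidence $x$, for all brackets,

$$\sum_jH_j'(t_j^-)\le\frac Cn\sum_j\max_{t\text{ grid}}K_j(t)+2k+x.\tag{10}$$

*Mesh.* If $n<100$, use $Y_e\le W_e$ and (T1). Otherwise take $H''=0$.

For a row link $e\le j_*$, each packet counted in $W_e(t)$ ends there independently with probability $1/(n-e)\le C/n$, so take $K=W_e$. For $e>j_*$, take $K=R$ and use Lemma 9. In both cases the right side of (10) is tame by (T1).

*Torus.* Fix $\delta\le1/2$, $L$ and $x$, and put $z=\min\{n,k/\varepsilon^2\}$. In the rows, $\Gamma$ is tame by Proposition 7 and Lemma 8. Also $\log z\le C(\ell+\log(2+\varepsilon^2L/\beta))$. We can therefore choose a deterministic integer $G$ such that, in every row,

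$$G\le3\delta\varepsilon L+C_\delta(D_*+\beta x/\varepsilon),\qquad \mathbb P(\Gamma(L+G)>G)\le\eta:=C_\delta z^{-2}e^{-2x}.$$

Take $H',H'',K$ to be the variables $Y'_e,Y''_e,K_e$ defined around (9). Apply Lemma 8(b) and (4), with a union bound over the grid slots. With confidence $x'$, for any $x'\ge1$,

$$\max_{t\text{ grid}}K_j(t)\le\Gamma(L+G)+C\big(W^*(L+G)+G+\beta(k+x')\big).$$

Average over the rows as in (T1). The right side of (10) is then at most $C\delta\varepsilon L+C_\delta(D_*+\beta x/\varepsilon)$, except with probability $C_\delta e^{-x}$.

It remains to bound $S=\sum_j\sum_{t\text{ grid}}H_j''(t)$. By Lemma 8(a), $\mathbb P(S>0)\le n\eta$.

For a second bound, note that $\|T(t)\|_2\le CD_*$ by Lemma 8(b) with $L=1$. In any row,

$$\sum_{e\in(j_3,j_4]}\mathbb EY''_e(t)\le\mathbb E\big[T(t)\mathbf 1\{\Gamma(L+G)>G\}\big]\le CD_*\sqrt\eta.$$

By stationarity these means do not depend on $t$. Averaging over the column gives $\mathbb EH_j''(t)\le CD_*\sqrt\eta/n$, and so $\mathbb ES\le CkD_*\sqrt\eta$.

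Since $D_*\le C\beta/\varepsilon^2$, the two bounds yield $\mathbb P(S>\beta)\le C_\delta z\sqrt\eta\le C_\delta e^{-x}$. As $\delta$ is arbitrary, the lemma follows. ∎

### F. End-to-End Latency

Proposition 7 now applies to every row lane and to a lane of a random column. Taking $L=1$ gives $\mathbb EW_i\le CD_*$.

A cyclic lane is covered by boundedly many groups of checkpoints. By Lemma 8(b), it holds at most $CD_*$ waiting packets on average.

On a line with $n<100$, use $Q_j\le W_j$. For larger $n$, each packet waiting at a link $\le j_*$ uses $j_*$ with conditional probability at least $0.09$. The mean number of waiting packets is therefore at most $12\,\mathbb EW_{j_*}+\mathbb ER\le CD_*$. By (1), $D\le CD_*$.

Finally, Lemma 6 and Proposition 7 also hold for a lane started empty, since discarding earlier packets only decreases the counts $N_j$. The mean queue lengths in such a row are thus bounded in time. Its time-averaged laws are tight, so it has a stationary distribution. Repeating the argument for columns started empty, with stationary rows, gives a stationary regime for the whole network.

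## V. Tightness of the Analysis

Row lanes make up at least half of all lanes. By (1), it suffices to prove the lower bound for them.

### A. The Single-Link Bound

Let link $j$ have load $\rho$. By (2), $W_j$ dominates the single queue with input $N_j$, so

$$\mathbb EW_j\ge\frac{\mathbb E[N_j(N_j-1)]}{2\varepsilon}.$$

If source $i$ contributes mean $r_i$ to $N_j$, then

$$\mathbb E[N_j(N_j-1)]=\rho^2-\sum_ir_i^2+\frac{2(\beta-1)}\lambda\sum_ir_i^2.$$

For $n\ge4$, every $r_i\le4\rho/5$. Also $\sum_ir_i^2\ge\rho^2/n\ge c\lambda$. Hence

$$\mathbb EW_j\ge c\beta/\varepsilon.\tag{11}$$

The mean number waiting in a lane is at least the mean workload of any of its links. This completes Theorem 1 for the mesh, and for rings and tori when $\min\{n,1/\varepsilon\}$ is bounded.

### B. The Logarithmic Factor

We use [12, Theorem 3.1]. Place independent unit-rate Poisson sets of blue and red points in $[0,k]^2$. For large $k$, the expected maximum, over monotone paths, of blue minus red points below the path is at least $ck\log^{3/4}k$.

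**Lemma 11.** *Let $X_{uv}$, $1\le u,v\le k$, be i.i.d., integrable and centered. For $k\ge C$,*

$$\mathbb E\max_{\text{staircases }\mathcal R}\sum_{(u,v)\in\mathcal R}X_{uv}\ge c\,\mathbb E|X_{11}|\,k\log^{3/4}k.$$

*Proof.* Write $\Psi(X)$ for the left side. Let $P_{uv}$ be blue minus red in the unit cells. Rounding a path to the lattice affects only the points along one of at most $4^k$ paths of cells. The largest such count has mean $O(k)$. So $\Psi(P)\ge ck\log^{3/4}k-Ck$.

The variables $P'=P\mathbf 1\{|P|>B\}$ satisfy $\log\mathbb Ee^{\theta P'}\le\sigma_B^2\theta^2$ for $|\theta|\le1$, where $\sigma_B\to0$ as $B\to\infty$. The chaining in Lemma 4 gives $\Psi(P')\le C\sigma_Bk\log^{3/4}k+Ck$. Fix a large absolute $B$. Then $\Psi(P-P')\ge ck\log^{3/4}k$ for large $k$.

Let $\xi_{uv}$ be independent random signs. The function $b\mapsto\Psi(b\xi)$ is convex and even in each coefficient $b_{uv}$. Hence $\Psi(\xi)\ge\Psi(P-P')/B$.

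Let $X'$ be an independent copy of $X$. Jensen's inequality gives $\Psi(X-X')\ge\mathbb E|X_{11}|\,\Psi(\xi)$. The complement of a staircase is a rotated staircase, so $\Psi(-X)=\Psi(X)$. Thus $\Psi(X-X')\le2\Psi(X)$. ∎

Let $\bar w$ be the average of $\mathbb EW_j$ over the links of a cyclic row lane. A waiting packet contributes to at most $h$ workloads, so the lane holds at least $\bar w$ waiting packets on average. The next proposition therefore completes Theorem 1.

**Proposition 12.** *Every cyclic row lane satisfies $\bar w\ge cD_*$.*

*Proof.* Let $\alpha$ be a small constant, chosen at the end. The constants below do not depend on it. By (11), we may assume that $\min\{n,1/\varepsilon\}$ is large in terms of $\alpha$. We may also assume $\bar w\le D_*$. Set

$$k=\big\lfloor\min\{h,1/\varepsilon\}^{1/2}\big\rfloor,\qquad m=k\lfloor h/k\rfloor,\qquad L=k\Big\lceil\frac{\alpha D_*}{\varepsilon k}\Big\rceil,\qquad U=\bar w+\varepsilon L+\sqrt{\beta L}.$$

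Choose boundedly many groups of checkpoints whose intervals $(j_3,j_4]$ cover links $0,\dots,m-1$. By averaging over rotations of the labels, we may assume that link $m$ and all these checkpoints have $\mathbb EW_j\le C\bar w$.

*Step 1: choosing the cut.* Divide $\{1,\dots,m\}\times\{1,\dots,L\}$ into $k\times k$ equal rectangles. The sums of $\tilde A_j(t)$ over them are i.i.d., with variance $\sigma^2\asymp\beta L/k^2\ge\beta^2$. By (4), their fourth moments are $O(\sigma^4)$, so their mean absolute value is at least $c\sigma$.

By Lemma 11, the best staircase has expected sum at least $c\sqrt{\beta L\Lambda}\ge c\sqrt\alpha D_*$. By the Efron–Stein inequality, the variance of this maximum is at most $C\beta L\le C\alpha D_*^2/\Lambda$. Hence there is a sequence $0\le a_1\le\dots\le a_m\le L$, depending only on the counts $A_j(t)$, such that with probability at least $0.9$,

$$\sum_{j=1}^m\tilde A_j(a_j,L]\ge c_1\sqrt\alpha D_*.$$

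Follow this cut from link 0 at slot 0 to link $m$ at slot $L$. Equations (2), (3) and (7) give

$$\sum_j\tilde A_j(a_j,L]\le W_m(L)+\varepsilon L+|\tilde N_0(0,L]|+\Big|\sum_j\tilde F_{j-1}(a_j,L]\Big|+\sum_jY_{j-1}(a_j).\tag{12}$$

The first three terms on the right have mean at most $CU$.

*Step 2: the fourth term.* Condition on the counts. The conditional variance of the sum is at most $\sum_{j\le m}\sum_{t\le L}\mathbb E[F_{j-1}(t)\mid A]$, whose mean is at most $CL$. Its conditional mean is

$$\sum_j\sum_{a_j<t\le L}\sum_ip_i\tilde A_{j-i}(t).$$

For fixed $j$, the innermost sums are i.i.d. in $t$, with variance at most $C\beta/h^2$. Doob's inequality bounds the expected absolute contribution of each $j$ by $C\sqrt{\beta L}/h$. The fourth term thus has mean at most $C\sqrt{\beta L}$.

*Step 3: the last term.* By (2), $W_j(t)\le W_j(L)+(L-t)-N_j(t,L]$ for $t\le L$. On the window $[-L,L]$, we therefore have $\mathbb EW^*\le CU$ and $\mathbb E\Gamma\le CU$.

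Choose $G=\lceil C'U\rceil$ so that, with probability at least $0.9$, $\Gamma\le G$ for all the groups. We have $G\le L$, because $U\le CD_*$ and $\varepsilon$ is small compared with $\alpha$. On this event, $Y_{j-1}(a_j)\le Y'_{j-1}(a_j)$ for all $j$.

The cut depends only on the counts. So (9), the conditional form of Lemma 8(b), and (5) give

$$\mathbb EY'_{j-1}(a_j)\le\frac2h\,\mathbb EK_{j-1}(a_j)\le\frac{CU}h.$$

The sum over $j$ has mean at most $CU$.

*Step 4: conclusion.* By Markov's inequality, with positive probability the events of Steps 1 and 3 both hold and the right side of (12) is at most $CU$. Therefore

$$c_1\sqrt\alpha D_*\le C\bar w+C\alpha D_*+C\sqrt{\alpha/\Lambda}\,D_*.$$

Choose $\alpha$ small, and then take the threshold on $\min\{n,1/\varepsilon\}$ large. The last two terms are then at most half of the left side, so $\bar w\ge cD_*$. ∎

## VI. Conclusion and Future Work

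This paper determined the order of the mean waiting time in ring, torus and mesh NoCs with WRR arbitration, under uniform bursty traffic, unbounded buffers and bottleneck load at least $1/2$. Meshes obey the single-queue law $\beta/\varepsilon$ at every size. Rings and tori pay an additional factor $\log^{3/2}(2+\min\{n,1/\varepsilon\})$, which no choice of weights removes.

The constants are not optimized, so the theorem gives scaling laws and does not replace numerical models for small chips. Sharp constants, per-flow latencies, hotspot traffic and finite buffers with backpressure remain open.
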